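\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\rdy}{\mathit{rdy}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\go}{\mathit{go}}
\newcommand{\val}{\mathit{val}}

\title{One Unorientable Equation Takes the Lexicographic Path Order to the Small Veblen Ordinal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Finitely many rules that decrease in a lexicographic path order (LPO) have multiply recursive derivation lengths. Ordered rewriting, which Meseguer's inductive inference system uses to apply unorientable hypotheses, is shown to obey no such bound. Let $\V$ be the class of functions recursive below the small Veblen ordinal. For every $f\in\V$ there is an LPO-terminating program on which automatic simplification, with a provable commutativity law as its only hypothesis, takes at least $f(n)$ steps on goals of size $O(n)$. Conversely, functions in $\V$ bound the lengths of ordered rewriting sequences that introduce no new variables, for any finite system and simplification order. The lower bound survives confluence. The class $\V$ consists exactly of the functions computed by finitely many LPO-decreasing rules and one linear permutative equation whose ordered rewriting is ground confluent on every extension of the signature. A lower bound for proof certification is also derived.
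\end{abstract}

\section{Introduction}

A theorem prover can use a reduction order in two ways. It can orient an equation once and for all, as a rewrite rule. Or it can keep the equation and apply those instances that happen to decrease. The second method, \emph{ordered rewriting} \cite{BDP,MN}, handles laws such as commutativity. Both methods terminate for the same reason, so one might expect similar complexity from them.

For rules the complexity is well understood. Multiset path orders give primitive recursive derivation lengths \cite{Hof}, and lexicographic path orders (LPOs) give multiply recursive ones \cite{Wei95}. Arbitrary simplification orders allow far more, namely the class $\V$ of functions recursive below the small Veblen ordinal \cite{Wei94,Lep}. This class contains functions that neither Peano arithmetic nor $\mathrm{ATR}_0$ can prove total.

This work shows that a single unorientable equation closes the whole gap between LPOs and arbitrary simplification orders. There are three main results.
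\begin{enumerate}
\item \emph{Commutativity suffices for long simplifications} (Theorem \ref{thm:lower}). For each $f\in\V$ there is an LPO-terminating constructor program with a provably commutative symbol $+$ such that simplifying certain goals of size $O(n)$ with $x+y=y+x$ takes at least $f(n)$ steps.
\item \emph{Nothing beyond $\V$ is possible} (Theorem \ref{thm:upper}). This holds for finite systems whose steps introduce no new variables, in any simplification order, and modulo associativity and/or commutativity axioms compatible with the order.
\item \emph{Confluence does not help} (Theorem \ref{thm:complete}). Each $f\in\V$ is computed by LPO-decreasing rules together with one linear permutative equation, in such a way that ordered rewriting is ground confluent on every extension of the signature and precedence. No other function is so computed.
\end{enumerate}
The third result is the hardest, and it concerns more than the length of particular derivations. It shows that the word problem of a theory with a finite complete ordered system for an LPO can be as hard as any set in $\V$, whatever algorithm is used.

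\subsection*{Relationship of this Paper to Meseguer's Inference System}

The question comes from the inference system of \cite{Mes}, which underlies Maude's \textbf{NuITP} prover. That system requires programs to terminate by a recursive path order. Its automatic rule \textbf{EPS} applies unorientable hypotheses by a new, \emph{background-theory-aware} form of ordered rewriting. Termination of this process is guaranteed in \cite[\S 3.2]{Mes}, without a bound. Certifying the rewriting steps is proposed as future work in \cite[\S 6]{Mes}.

Theorems \ref{thm:lower} and \ref{thm:upper} show how far the termination guarantee can be sharpened for the rewriting of terms: to $\V$, and no further. The answer is the same for the standard and the aware semantics. Corollary \ref{cor:cert} gives the corresponding limit on certification. For each $f\in\V$ there is a program for which every sound primitive recursive checker needs certificates longer than $f(n)$ for infinitely many theorems with proofs of size $O(n)$. These are worst-case results, obtained with programs built for the purpose.

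\section{Preliminaries}

This section recalls (i) path orders, (ii) ordered rewriting, (iii) three inference rules of \cite{Mes}, and (iv) the class $\V$. All signatures are finite and contain a constant. The size of a term $t$ is $|t|$, and constants have height $0$. A number $n$ is identified with the numeral $s^n(0)$.

\subsection{Background on Path Orders}

A \emph{simplification order} is a strict order on terms that is closed under contexts and substitutions and puts every term above its proper subterms. Given a total precedence $>$ on symbols, the \emph{LPO} is defined by $t=f(t_1,\dots,t_n)\succ u$ iff
\begin{enumerate}
\item $t_i\succeq u$ for some $i$; or
\item $u=g(u_1,\dots,u_m)$, $t\succ u_j$ for all $j$, and either $f>g$, or $f=g$ and $t_i\succ u_i$ at the first index where the arguments differ.
\end{enumerate}
It is a well-founded simplification order, total on ground terms. A rule $l\to r$ is \emph{decreasing} if $l\succ r$. Weiermann's theorem \cite{Wei95} says that, for a finite set of LPO-decreasing rules, the lengths of the derivations from $t$ are bounded by a multiply recursive function of $|t|$.

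A \emph{program} will be a finite, possibly many-sorted, set of unconditional, left-linear, non-overlapping, LPO-decreasing constructor rules that is sufficiently complete for its free constructors. Programs are convergent and meet the standing assumptions of \cite[\S 3.1]{Mes}, with no structural axioms.

\subsection{Ordered Rewriting in a Nutshell}\label{sec:or}

Let $H$ be a set of equations, read in either direction. A \emph{standard ordered step} is a step $t[l\sigma]\to t[r\sigma]$ with $l=r$ in $H$ and $l\sigma\succ r\sigma$. A decreasing rule, regarded as an equation, gives just its ordinary rewrite steps.

Let $R$ be a background set of decreasing rules. An \emph{$R$-aware ordered step} \cite[\S 2.10]{Mes} is a step $t[l\sigma]\to t[v]$, where $v$ is an $R$-normal form of $r\sigma$ and $l\sigma\succ v$. Since $r\sigma\succeq v$, an aware step is available whenever the standard one is.

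Call $H$ \emph{complete} for an LPO if standard ordered rewriting is confluent on ground terms for \emph{every} extension of the signature and \emph{every} total extension of the precedence. A finite complete set decides its equational theory: one replaces variables by new constants and compares normal forms.

A peak $t_1\leftarrow t\to t_2$ is \emph{critical} if one step is at the root, using a side $l$ of an equation, and the other is at a non-variable position of $l$. By the critical pair lemma of \cite{BDP}, ordered rewriting with a ground-total reduction order is ground confluent if all ground critical peaks are joinable.

An equation is \emph{linear permutative} if its lefthand side has no repeated variable and its righthand side arises from it by permuting the variables. Commutativity is the simplest example.

\subsection{Inductive Simplification in a Nutshell}

A goal in \cite{Mes} asserts that a formula holds in the initial algebra $T_\E$ of a program $\E$, given some hypotheses. Only three inference rules are needed here.

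The rule \textbf{CAS} splits a variable into constructor cases. The rule \textbf{LE} adds a lemma to the hypotheses, at the price of proving it. The rule \textbf{EPS} alternates hypothesis steps with normalization by $\E$ and by rules for the equality predicate, such as $(x=x)\to\top$. Decreasing hypotheses act as rules, and unorientable ones act by aware ordered steps.

A maximal sequence of such steps will be called a \emph{run}. \textbf{EPS} closes the goal if some run ends in $\top$. All three rules are sound.

\subsection{Descent Recursion below the Small Veblen Ordinal}\label{sec:V}

The following is the descent recursion of Friedman and Sheard \cite{FS}, with LPOs as ordinal notations.

\begin{definition}
A \emph{descent scheme} consists of an LPO on the ground terms $T_\Delta$ of a signature $\Delta$, and primitive recursive functions $h:\mathbb N^2\to T_\Delta$ and $g:\mathbb N^2\to\mathbb N$. Its \emph{length} $\ell(n)$ is the least $j$ for which $h(n,j)\succ h(n,j+1)$ fails. It \emph{defines} the function $f(n)=g(n,\ell(n))$. The class of all functions so defined is $\V$. A set is in $\V$ if its characteristic function is.
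\end{definition}

Two groups of known facts will be used.
\begin{description}
\item[(V1)] The order types of LPOs are cofinal in the small Veblen ordinal $\vartheta(\Omega^\omega)$, by effective translations to and from the usual notations \cite{DO,LepThesis}. Thus $\V$ is the class of functions recursive below that ordinal, which are the provably total recursive functions of $\mathrm{ACA}_0+\Pi^1_2\text{-}\mathrm{BI}$ \cite{RW,FS}. In particular, up to coding of tuples, $\V$ is closed under composition and primitive recursion. It contains all multiply recursive functions, and also sets that are not multiply recursive. Since $\mathrm{ATR}_0$ has ordinal $\Gamma_0<\vartheta(\Omega^\omega)$, some member of $\V$ is not bounded by any provably total function of $\mathrm{ATR}_0$.
\item[(V2)] A sequence of ground terms is \emph{bad} if no member embeds homeomorphically in a later one. Fix a signature and a primitive recursive function $\pi$. The lengths of the bad sequences $t_0,t_1,\dots$ with $|t_j|\le\pi(n,j)$ are bounded by a function of $n$ in $\V$ \cite{Wei94,RW}.
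\end{description}

Let $T_k$ be the set of ground terms over a constant $o$ and a $k$-ary symbol $\varphi>o$. The next lemma is proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:scheme}
Every $f\in\V$ is defined by a descent scheme over some $T_k$, $k\ge2$, such that $\ell(n)\ge f(n)$ for all $n$, and all values of $h$ lie below one term $\tau\in T_k$.
\end{lemma}

The defining equations of a primitive recursive function form a program, if each defined symbol is placed above the constructors and above the symbols defined before it. Values in a finite set of constants can be produced by a case distinction. Values in $T_k$ can be produced from their codes by
\[
\begin{array}{l@{\qquad}l}
\mi{dec}(0,x)\to o, & \mi{dec}(s(y),x)\to \mi{if}(\mi{tag}(x),\varphi(\mi{dec}(y,\pi_1(x)),\dots,\mi{dec}(y,\pi_k(x)))),\\
\mi{if}(0,z)\to o, & \mi{if}(s(x),z)\to z.
\end{array}
\]
Here $\mi{tag}(x)=0$ iff $x$ codes $o$, the $\pi_i$ return the codes of the arguments, and $\mi{dec}$ is called with the height as its first argument.

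\section{Simplification with a Commutativity Lemma}\label{sec:comm}

In an LPO, a rule that slightly lowers the first argument of $+$ may start a long computation in the second. Suppose that this computation produces a term below the first argument. Commutativity then moves it to the front, and the process can start again. The decrease is discovered by comparing the two terms at run time, so no rule has to exhibit it.

\subsection{The Program and its Goals}

Fix $f\in\V$ and a scheme as in Lemma \ref{lem:scheme}. The program $\E_f$ has the following sorts and constructors:
\[
\begin{array}{ll@{\qquad}ll}
\mi{Nat}: & 0,\ s(\mi{Nat}) & \mi{Status}: & \mi{more},\ \mi{yes},\ \mi{no}\\
\mi{Tree}: & o,\ \varphi(\mi{Tree},\dots,\mi{Tree}) & \mi{Cfg}: & \mi{idle},\ \mi{act}(\mi{Status},\mi{Nat},\mi{Nat})\\
\mi{Bool}: & \mi{true},\ \mi{false} & \mi{Box}: & \mi{box}(\mi{Tree},\mi{Cfg},\mi{Nat}).
\end{array}
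\]
It includes programs for $h$ and for a status function $Q$. The value $Q(n,j)$ is $\mi{more}$ if $h(n,j)\succ h(n,j+1)$. Otherwise it is $\mi{yes}$ if $g(n,j)\ne0$, and $\mi{no}$ if $g(n,j)=0$. We arrange that the rules for $Q$ split its first argument into $0$ and $s(n)$, so that none applies when that argument is a variable.

\medskip\noindent\textbf{Bounded Evaluation.} The function $V$ follows the descent for a limited number of steps, and reports $\mi{false}$ if it stops at the status $\mi{no}$:
\[
\begin{array}{l@{\qquad}l}
\mi{pred}(0)\to0 & V(0,q,n,j)\to\mi{true}\\
\mi{pred}(s(y))\to y & V(s(y),\mi{more},n,j)\to V(y,Q(n,s(j)),n,s(j))\\
z-0\to z & V(s(y),\mi{yes},n,j)\to\mi{true}\\
z-s(j)\to\mi{pred}(z-j) & V(s(y),\mi{no},n,j)\to\mi{false}.
\end{array}
\]

\noindent\textbf{The Commutative Symbol.} Put $K(n,j,z)=\mi{box}(h(n,j),\mi{act}(Q(n,j),n,j),z)$. The symbol $+:\mi{Box}\;\mi{Box}\to\mi{Bool}$ is defined by
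\begin{align*}
\mi{box}(\alpha,\mi{act}(\mi{more},n,j),z)+\mi{box}(\beta,\mi{idle},z')&\to \mi{box}(\alpha,\mi{idle},z)+K(n,s(j),z)\tag{A1}\\
\mi{box}(\alpha,\mi{act}(\mi{yes},n,j),z)+\mi{box}(\beta,\mi{idle},z')&\to\mi{true}\tag{A2}\\
\mi{box}(\alpha,\mi{act}(\mi{no},n,j),z)+\mi{box}(\beta,\mi{idle},z')&\to V(z-j,\mi{no},n,j)\tag{A3}\\
\mi{box}(\beta,\mi{idle},z')+\mi{box}(\alpha,\mi{act}(q,n,j),\zeta)&\to V(\zeta-j,q,n,j).\tag{A4}
\end{align*}
Here (A4) stands for two rules, one with $\zeta=0$ and one with $\zeta=s(z)$. Two further rules return $\mi{true}$ when both boxes are idle or both are active. The precedence has $+>V>{-}>\mi{pred}$ at the top. Next come the programs for $h$ and $Q$, then $\mi{box}$, and then the other constructors, with $\varphi>o$ and $\mi{act}>\mi{idle}$.

For a numeral $n$ and a variable $z$, the goal $G_n$ is the equation
\[
K(n,0,z)+\mi{box}(o,\mi{idle},z)=\mi{true}.
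\]
It has size $O(n)$. The variable $z$ blocks (A4), so that only commutativity can continue the computation after (A1).

\subsection{The Length of Simplifications}

The following two theorems are proved in Appendices \ref{app:lower} and \ref{app:upper}.

\begin{theorem}[Lower Bound Theorem]\label{thm:lower}
For every $f\in\V$, $\E_f$ is a program, and $x+y=y+x$ has a closed proof over $\E_f$ using only \textbf{LE}, \textbf{CAS} and \textbf{EPS}. With this equation as the only hypothesis, and for both standard and aware ordered steps:
\begin{enumerate}
\item \textbf{EPS} closes $G_n$ iff $T_{\E_f}\models G_n$ iff $f(n)\ne0$;
\item every run from $G_n$ applies the hypothesis at least $f(n)$ times.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper Bound Theorem]\label{thm:upper}
Let $B$ be a set of associativity and/or commutativity axioms, and let $\succ$ be a $B$-compatible simplification order. Let $R$ be a finite set of decreasing rules and $H$ a finite set of equations. Both may carry conditions, and both are used only in directions $l\to r$ with $\mi{vars}(r)\subseteq\mi{vars}(l)$. Then there is $f\in\V$ such that every sequence of $R$-steps and standard or $R$-aware ordered $H$-steps modulo $B$ from a term $t$ has length at most $f(|t|)$.
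\end{theorem}

Steps spent on evaluating conditions are not counted. Theorem \ref{thm:upper} covers the rewriting of terms in \textbf{EPS}. It also covers the rewriting of whole formulas whenever the rules on formulas decrease in the same order.

\subsection{Consequences for Termination Proofs and Certification}

\begin{corollary}
There is $f\in\V$ such that $\mathrm{ATR}_0$ does not prove that every goal $G_n$ over $\E_f$ has a finite run with commutativity as hypothesis.
\end{corollary}

\begin{proof}
Such a proof would make the length of the first finite run found by exhaustive search a provably total function of $n$. By Theorem \ref{thm:lower} this function bounds $f$. Choose $f$ as at the end of (V1). $\Box$
\end{proof}

A certificate need not replay the rewriting steps, and might use stronger reasoning instead. So define a \emph{checker} for $\E$ to be any primitive recursive relation $C(w,G)$ between binary strings and equations such that $C(w,G)$ implies $T_\E\models G$. The string $w$ is then a \emph{certificate} for $G$.

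\begin{corollary}\label{cor:cert}
For every $f\in\V$ there are a program $\E$ and equations $G_n$ with the following property. For every checker for $\E$, there are infinitely many $n$ such that $G_n$ has no certificate of length at most $f(n)$, but has a closed proof of size $O(n)$ in the system of \cite{Mes}. These proofs use a fixed number of inferences.
\end{corollary}

\begin{proof}
We diagonalize, as in the usual speed-up arguments. Let $C_0,C_1,\dots$ list each primitive recursive relation between strings and numbers infinitely often. The list can be chosen so that $C_n(w,n)$ is multiply recursive in $(n,w)$ \cite{Pet}. Put $f'(n)=0$ if $C_n(w,n)$ holds for some $w$ of length at most $f(n)$, and $f'(n)=1$ otherwise. Then $f'\in\V$ by (V1). Take $\E=\E_{f'}$ with its goals $G_n$.

Given a checker $C$, the relation $\{(w,m)\mid C(w,G_m)\}$ equals $C_n$ for infinitely many $n$. For such an $n$, a certificate of length at most $f(n)$ would give $f'(n)=0$. Then $G_n$ would be false, which is impossible. Hence there is no such certificate, and $f'(n)=1$. So $G_n$ is proved by \textbf{LE}, the fixed proof of commutativity, and one application of \textbf{EPS}. $\Box$
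\end{proof}

\section{Complete Systems with One Permutative Equation}\label{sec:complete}

The long derivations of Section \ref{sec:comm} use only the intended instances of the equations. A complete system must cope with all instances, including those that make an equation point the other way.

\begin{example}\label{ex:naive}
Take the precedence $c>e>\omega>s>0$, the equation $c(\omega,e(x))=c(x,0)$, and the rule $c(s(x),0)\to c(x,1)$. For a numeral $m$, ordered rewriting gives $c(\omega,e(m))\to c(m,0)$. Thus $m$ moves to a more significant argument. This is the kind of step we want, and it is not an instance of a decreasing rule uniform in $m$. Now add a constant $a>\omega$. The term $c(s(a),0)$ has two normal forms, $c(\omega,e(s(a)))$ and $c(a,1)$.
\end{example}

The construction has two parts. The transport rules move a numeral to a more significant position without losing confluence. The clock rules use these numerals to descend slowly enough to outlast a given descent scheme.

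Fix $f\in\V$, with $k$, $g$, $h$ and $\tau$ as in Lemma \ref{lem:scheme}. Let $\mi{ht}(n,j)$ be the height of $h(n,j)$. Let $\mi{st}(n,j)$ be $0$ if $h(n,j)\succ h(n,j+1)$, and $1+g(n,j)$ otherwise. Include a program over $0$ and $s$ for these two functions. The signature is unsorted, and the precedence is
\[
F>c>(\text{defined symbols of that program})>e>p>\go>\mi{it}>\mi{run}>\rdy>\sel>s>0.
\]
The symbols $\rdy$ and $\sel$ are constants, $F$, $p$ and $\go$ are unary, $\mi{it}$ and $\mi{run}$ are ternary, and $c$ and $e$ have arity $k+2$. We write
\[
[x_0;x_1,\dots,x_k\mid w]\quad\text{for}\quad c(x_0,x_1,\dots,x_k,w),
\]
and call $x_0$ the \emph{label}, $x_1,\dots,x_k$ the \emph{children}, and $w$ the \emph{control}. In $[\vec u\mid w]$, the vector $\vec u$ lists both label and children. A term with control $p(a)$ is \emph{passive}, and $a$ is its \emph{token}. We abbreviate $p(\rdy)$ by $\bullet$.

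\subsection{Transport Rules}

\noindent\textbf{Swap} (SW). The only unorientable equation exchanges the tokens of the children with $k$ terms stored in the control of their parent:
\begin{multline*}
[x_0;[\vec u_1\mid p(a_1)],\dots,[\vec u_k\mid p(a_k)]\mid e(d,v,b_1,\dots,b_k)]\\
=[x_0;[\vec u_1\mid p(b_1)],\dots,[\vec u_k\mid p(b_k)]\mid e(d,v,a_1,\dots,a_k)].\tag{SW}
\end{multline*}
All variables on the left are distinct, so (SW) is linear permutative.

\medskip\noindent\textbf{Transport} (T1)--(T5). For $1\le i\le k$, define the abbreviations
\begin{align*}
\{w\mid w'\}_i&=[x_0;[\vec u_1\mid\bullet],\dots,[\vec u_i\mid w],\dots,[\vec u_k\mid\bullet]\mid w'],\\
\langle a,b\mid d,v\rangle_i&=\{p(a)\mid e(d,v,\rdy,\dots,b,\dots,\rdy)\}_i,\\
\mi{snd}_i(m,y)&=e(0,y,\rdy,\dots,s(m),\dots,\rdy),\\
W_i&=\{p(m)\mid p(y)\}_i .
\end{align*}
In the first line, every child except the $i$th has control $\bullet$. In the next two lines, $b$ and $s(m)$ occupy the $i$th of the last $k$ arguments of $e$. Note that (SW) exchanges $\langle a,b\mid d,v\rangle_i$ and $\langle b,a\mid d,v\rangle_i$. For each $i$ there are five rules:
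\begin{align*}
\langle s(m),\sel\mid 0,y\rangle_i&\to\langle m,\sel\mid 1,W_i\rangle_i\tag{T1}\\
\langle s(m),\sel\mid s(d),v\rangle_i&\to\langle m,\sel\mid s(s(d)),v\rangle_i\tag{T2}\\
\langle 0,\sel\mid d,W_i\rangle_i&\to\{\go(m)\mid y\}_i\tag{T3}\\
\langle \sel,m\mid 1,W_i\rangle_i&\to\langle \sel,s(m)\mid 0,y\rangle_i\tag{T4}\\
\langle \sel,m\mid s(s(d)),v\rangle_i&\to\langle \sel,s(m)\mid s(d),v\rangle_i.\tag{T5}
\end{align*}

The idea is as follows. After a swap has put $s(m)$ into the child, (T1) stores a passive copy $W_i$ of the intended result. Rule (T2) counts the token down. Rule (T3) releases the copy only when the token has reached $0$, and so has turned out to be a numeral. If the token is instead above $\sel$, as in Example \ref{ex:naive}, the swap points backwards. Rules (T4) and (T5) then undo the work on the swapped side. The counter $d$ both records what must be undone and makes the undoing decrease.

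\subsection{Clock and Driver Rules}

Put $\varnothing=[0;0,\dots,0\mid\bullet]$ and $x\sqcup y=[1;x,y,\varnothing,\dots,\varnothing\mid\bullet]$, with $\sqcup$ associating to the right.

\begin{definition}
The \emph{clocks} are the ground terms generated from $\varnothing$ by $t_1\sqcup t_2$ and $[2;t_1,\dots,t_k\mid\bullet]$. Their \emph{values} in $T_k$ are given by $\val(\varnothing)=o$,
\[
\val(t_1\sqcup t_2)=\max(\val(t_1),\val(t_2)),\qquad
\val([2;t_1,\dots,t_k\mid\bullet])=\varphi(\val(t_1),\dots,\val(t_k)).
\]
\end{definition}

\noindent\textbf{Clock} (C1)--(C7). The control $\go(m)$ asks a clock to become smaller without passing over any value of height at most $m$. Put
\[
L=[s(u_0);u_1,\dots,u_k\mid\bullet],\qquad L^-=[s(u_0);u_1,\dots,u_k\mid p(\sel)].
\]
Every clock other than $\varnothing$ is an instance of $L$. Let $\vec x=x_1,\dots,x_k$, and let $\vec x[i:=t]$ have $t$ in place of $x_i$. Rules (C6) and (C7) are included for each numeral $i$ with $1\le i\le k$.
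\begin{align*}
[1;\varnothing,x_2,\dots,x_k\mid\go(m)]&\to x_2\tag{C1}\\
[1;L,x_2,\dots,x_k\mid\go(m)]&\to[1;L^-,x_2,\dots,x_k\mid\mi{snd}_1(m,\bullet)]\tag{C2}\\
[2;\vec x\mid\go(m)]&\to[2;\vec x\mid\mi{it}(m,0,m)]\tag{C3}\\
[2;\vec x\mid\mi{it}(0,0,m)]&\to\varnothing\tag{C4}\\
[2;\vec x\mid\mi{it}(s(j),0,m)]&\to x_1\sqcup\dots\sqcup x_k\sqcup Y_1\sqcup\dots\sqcup Y_k\tag{C5}\\
[2;\vec x[i:=\varnothing]\mid\mi{it}(j,i,m)]&\to\varnothing\tag{C6}\\
[2;\vec x[i:=L]\mid\mi{it}(j,i,m)]&\to[2;x_1,\dots,x_{i-1},L^-,Z,\dots,Z\mid\mi{snd}_i(m,\bullet)].\tag{C7}
\end{align*}
Here $Y_i=[2;\vec x\mid\mi{it}(j,i,m)]$ and $Z=[2;\vec x[i:=L]\mid\mi{it}(j,0,m)]$.

\medskip\noindent\textbf{Driver} (D1)--(D3). Let $t_\tau$ be a clock with value $\tau$. Each step of the descent scheme is paid for by one step of the clock:
\begin{align*}
F(n)&\to[0;t_\tau,\varnothing,\dots,\varnothing\mid\mi{run}(\mi{st}(n,0),n,0)]\tag{D1}\\
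[0;L,x_2,\dots,x_k\mid\mi{run}(0,n,j)]&\to[0;L^-,x_2,\dots,x_k\mid\mi{snd}_1(\mi{ht}(n,s(j)),N)]\tag{D2}\\
[0;\vec x\mid\mi{run}(s(y),n,j)]&\to y.\tag{D3}
\end{align*}
Here $N=\mi{run}(\mi{st}(n,s(j)),n,s(j))$.

\medskip

Let $R_f$ consist of the transport, clock and driver rules and the program for $\mi{st}$ and $\mi{ht}$. Together with (SW), it witnesses the main implication of the following theorem, which is proved in Appendix \ref{app:complete}.

\begin{theorem}[Characterization Theorem]\label{thm:complete}
For $f:\mathbb N\to\mathbb N$ the following are equivalent, over unsorted signatures containing $0$, $s$ and $F$.
\begin{enumerate}
\item $f\in\V$.
\item There are an LPO, a finite set of decreasing rules, and one linear permutative equation, such that the rules and the equation together are complete, and $F(n)$ has normal form $f(n)$ for all $n$.
\item There are an LPO and a finite set of equations whose standard ordered rewriting is ground confluent, such that $F(n)$ has normal form $f(n)$ for all $n$.
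\end{enumerate}
\end{theorem}

Taking $f$ to be a characteristic function, every set in $\V$ reduces in linear time, from unary input, to the word problem of a system as in (2). By (V1), some of these word problems are not multiply recursive. By Weiermann's theorem, these have no primitive recursive reduction to the word problem of any finite convergent set of LPO-decreasing rules, whatever auxiliary symbols it uses.

\section{Related Work and Conclusions}

Ordered rewriting and its critical pair lemma are developed in \cite{BDP,MN}. Comon, Narendran, Nieuwenhuis and Rusinowitch proved that its confluence is decidable for LPOs \cite{CNNR}. The aware semantics is due to Meseguer \cite{Mes}. The bounds of Hofbauer \cite{Hof} and Weiermann \cite{Wei95} concern rules. Buchholz explained them by observing that a finite set of rules needs only a bounded approximation of the path order \cite{Buc}. Ordered rewriting compares arbitrarily large instances, so that observation does not apply to it. I know of no earlier determination of its derivation lengths for LPOs, or of the functions computed by complete ordered systems for them.

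The closest lower bounds are those of Touzet \cite{Tou} and Lepper \cite{Lep,LepThesis}. They encode Hydra battles as simply terminating rewrite systems, and Lepper's systems exhaust $\V$. The termination orders there are designed for those systems, which no LPO can orient. Hirokawa and Middeldorp encode the Hydra battle modulo associativity and commutativity, and prove termination by a path order after semantic labeling with infinitely many labels \cite{HM}. In the present paper the order is a plain LPO on a finite signature, and it orients all equations but one.

Several ingredients are borrowed. Theorem \ref{thm:upper} adapts Weiermann's argument \cite{Wei94} to aware steps. The clock rules are a deterministic version of the iterative lexicographic path order of Klop, van Oostrom and de Vrijer \cite{KOV}, with $\go(m)$ in the role of their numbered star; see \cite{EKO} for the connection with Hydras. The new ingredients are the use of a provable commutativity law to drive a descent, and the transport rules. The latter let a plain LPO justify the movement of the star while keeping confluence in every extension.

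In summary, the termination guarantee for ordered simplification of terms in \cite{Mes} can be sharpened to the class $\V$ and to no slower-growing one. Restricting the hypotheses to a commutativity law does not lower this bound, and neither does requiring completeness. I do not know what happens under both restrictions together: the equation (SW) is permutative, but it is not a commutativity law, and its size depends on $f$.

\appendix

\section{Proof of the Lower Bound Theorem}\label{app:lower}

\noindent\textbf{Proof of Lemma \ref{lem:scheme}.} Start with any scheme for $f$. Add new least symbols $s>0$, and put
\[
h'(n,j)=\begin{cases}h(n,j)&\text{if } j\le\ell(n),\\ s^{\max(0,\,\ell(n)+1+f(n)-j)}(0)&\text{otherwise,}\end{cases}
\qquad g'(n,j)=g(n,\min(j,\ell(n))).
\]
These functions are primitive recursive, because $\min(j,\ell(n))$ is found by bounded search. The new scheme defines $f$ and has length $\ell(n)+1+f(n)$. Next add a new greatest constant $\infty$, which lies above all values of $h'$.

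Let the symbols now be $f_1<\dots<f_r$, with maximal arity $a$. Put $k=r+a$ and $\iota=\varphi(o,\dots,o)$, and define a map into $T_k$ by
\[
f_j(t_1,\dots,t_n)^*=\varphi(\underbrace{\iota,\dots,\iota}_{j},\underbrace{o,\dots,o}_{r-j},t_1^*,\dots,t_n^*,o,\dots,o).
\]
Every image is above $\iota$ and $o$, and the block of the first $r$ arguments increases lexicographically with $j$. Hence $t\succ u$ implies $t^*\succ u^*$, by induction on the definition of the LPO. The converse follows by totality. So we may replace $h'(n,j)$ by $h'(n,j)^*$ and take $\tau=\infty^*$. $\Box$

\medskip\noindent We now prove Theorem \ref{thm:lower}.

\medskip\noindent\textbf{$\E_f$ is a Program.} By inspection, the lefthand sides for each defined symbol are linear, disjoint and exhaustive. In the recursive rule for $V$, the first argument decreases and $V>Q$. In (A1), the first argument decreases because $\mi{act}>\mi{idle}$, and the new second argument uses only symbols below $+$. The other rules decrease directly by the precedence and the subterm property.

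\medskip\noindent\textbf{Commutativity.} By \textbf{LE}, introduce the lemmas
\begin{align*}
V(\mi{pred}(y),Q(n,s(j)),n,s(j))&=V(y,\mi{more},n,j),\tag{L1}\\
V(y,\mi{yes},n,j)&=\mi{true}.\tag{L2}
\end{align*}
Each is proved by \textbf{CAS} on $y$, after which both sides have the same normal form. Both lemmas are decreasing from left to right, and their sides are $\E_f$-irreducible. So \textbf{EPS} uses them as rules.

Now apply \textbf{CAS} repeatedly to $x+y=y+x$. Expose both boxes and their configurations and, for an active box, its status and the top symbol of its last argument. If both boxes are idle or both are active, both sides reduce to $\mi{true}$. Otherwise, up to symmetry,
\[
x=\mi{box}(\alpha,\mi{act}(q,n,j),\zeta),\qquad y=\mi{box}(\beta,\mi{idle},z'),
\]
with $q$ a constant and $\zeta\in\{0,s(z)\}$. By (A4), $y+x$ reduces to $V(\zeta-j,q,n,j)$. There are three cases.
\begin{itemize}
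\item If $q=\mi{no}$, then $x+y$ reduces to the same term by (A3).
\item If $q=\mi{yes}$, then both sides reduce to $\mi{true}$, by (A2) and (L2).
\item If $q=\mi{more}$, then (A1), (A4) and the rule for subtraction reduce $x+y$ to $V(\mi{pred}(\zeta-j),Q(n,s(j)),n,s(j))$. Lemma (L1) turns this into $V(\zeta-j,\mi{more},n,j)$.
\end{itemize}
Thus \textbf{EPS} closes every case.

\medskip\noindent\textbf{Validity of the Goals.} Substitute a numeral $m$ for $z$ in $G_n$. By commutativity and (A4), the lefthand side has the value of $V(m,Q(n,0),n,0)$. We have $Q(n,j)=\mi{more}$ for $j<\ell(n)$. Moreover, $Q(n,\ell(n))$ is $\mi{yes}$ if $f(n)\ne0$, and $\mi{no}$ otherwise. In the first case the value is $\mi{true}$ for every $m$. In the second case it is $\mi{false}$ for $m=\ell(n)+1$. So $G_n$ is valid iff $f(n)\ne0$.

\medskip\noindent\textbf{The Runs.} Let $\alpha_j\in T_k$ be the value of $h(n,j)$. Let $U_j$ be the normal form of $K(n,j,z)$, and put $I_j=\mi{box}(\alpha_j,\mi{idle},z)$.

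Let $j<\ell(n)$, and let $I$ be an idle box. By (A1), $U_j+I$ reduces to $I_j+U_{j+1}$. This term is $\E_f$-irreducible, since $z$ is a variable. We have $I_j\succ U_{j+1}$ for three reasons: $\alpha_j\succ\alpha_{j+1}$; the configuration in $U_{j+1}$ is a ground term over symbols below $\mi{box}$; and $z$ occurs in $I_j$. Therefore
\[
I_j+U_{j+1}\succ U_{j+1}+I_j .
\]
So the standard ordered step applies, and hence also the aware one. It is the only hypothesis step available. Under either semantics, the next normalized goal comes from normalizing $U_{j+1}+I_j$.

It follows by induction on $j$ that every run begins with $\ell(n)\ge f(n)$ such steps. If $f(n)\ne0$, then (A2) applies next and the run ends in $\top$. If $f(n)=0$, then $G_n$ is false, and no run ends in $\top$ by soundness. $\Box$

\section{Proof of the Upper Bound Theorem}\label{app:upper}

Let $C\ge1$ bound the sizes of all sides of rules and equations. The axioms $B$ preserve size, and no step introduces variables. So replacing a subterm that is $B$-equal to $l\sigma$ by $r\sigma$ multiplies the size of a term by at most $C$.

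Consider a sequence $t_0\succ t_1\succ\cdots$ of the given kind, with $|t_0|=n$. An aware step can increase size by much more than a factor $C$, so we expand it. Let $w_{i,0}$ be the result of replacing $l\sigma$ by $r\sigma$ in $t_i$. For an aware step, let
\[
w_{i,0}\succ w_{i,1}\succ\dots\succ w_{i,m_i}=t_{i+1}
\]
be the $R$-steps that normalize $r\sigma$ in this context. For any other step, $m_i=0$.

List the terms $\mi{pair}(t_i,w_{i,j})$ in lexicographic order of $(i,j)$, where $\mi{pair}$ is a new symbol. Replace all variables by a fixed constant, which preserves sizes and the inequalities above. Each second component is at most $C$ times as large as the preceding one. Each first component is $t_0$ or an earlier second component. So entry number $q$, counted from $0$, has size at most $2nC^{q+1}+1$.

The list is bad. Indeed, $\mi{pair}$ occurs only at the root, so an embedding of $\mi{pair}(t,w)$ in a later entry $\mi{pair}(t',w')$ embeds $t$ in $t'$ and $w$ in $w'$. This gives $t\preceq t'$ and $w\preceq w'$. But by construction $t\succ t'$ or $w\succ w'$. The list has at least one entry for each original step, so (V2) gives the bound. $\Box$

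\section{Proof of the Characterization Theorem}\label{app:complete}

We first prove four lemmas. Throughout, $\to$ is standard ordered rewriting with $R_f\cup\{\mathrm{SW}\}$. The following consequence of the definition of the LPO is used repeatedly.

\medskip\noindent$(\dagger)$ Let $t$ and $u$ have root $c$, and suppose that $t$ has the larger argument at the first place where they differ. Suppose also that each later argument of $u$ is built, using symbols below $c$, from terms known to be below $t$, such as proper subterms of $t$. Then $t\succ u$.

\begin{lemma}\label{lem:decr}
All rules of $R_f$ are decreasing. Moreover, in any extension of the signature and precedence, $a\succ b$ implies $\langle a,b\mid d,v\rangle_i\succ\langle b,a\mid d,v\rangle_i$.
\end{lemma}

\begin{proof}
For the second claim, the first difference is in child $i$, where $p(a)\succ p(b)$. The new control is $e$ applied to proper subterms of the old term. So $(\dagger)$ applies.

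In (T1) and (T2), child $i$ decreases because $s(m)\succ m$. For the same reason, $(\dagger)$ puts $W_i$ below the lefthand side of (T1). So $(\dagger)$ applies to both rules. In (T3), $W_i$ is a subterm of the lefthand side, and $W_i\succ\{\go(m)\mid y\}_i$ because $p(m)\succ\go(m)$ and $p(y)\succ y$. In (T4) and (T5), only the control changes. Its first argument decreases. Its other new arguments are proper subterms of the old control, except for $s(m)$, and $e>s$.

In (C1), (C6) and (D3), the righthand side is a proper subterm of the lefthand side. Rule (C3) decreases because $\go>\mi{it}>0$, and (C4) because the label drops. In (C5), the lefthand side is above each $x_i$. It is above each $Y_i$ because $\mi{it}(s(j),0,m)\succ\mi{it}(j,i,m)$. Since its label is $2$, it is by $(\dagger)$ also above $\varnothing$ and above every $\sqcup$-combination of smaller terms.

In (C2), (C7) and (D2), the first difference is $L\succ L^-$. In (C7), the term $Z$ is below the lefthand side because $\mi{it}(j,i,m)\succ\mi{it}(j,0,m)$. So $(\dagger)$ applies to these three rules. Rule (D1) decreases because $F$ is the greatest symbol. The rules for $\mi{st}$ and $\mi{ht}$ decrease by their choice. $\Box$
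\end{proof}

\begin{lemma}\label{lem:confl}
$R_f\cup\{\mathrm{SW}\}$ is complete.
\end{lemma}

\begin{proof}
Fix an extension of the signature and precedence. We check the ground critical peaks. Call the lefthand sides of $R_f$ and the two sides of (SW) \emph{patterns}.

\medskip\noindent\textbf{Overlaps Below the Root.} The root of a pattern is $F$, or a defined symbol of the program for $\mi{st}$ and $\mi{ht}$, or $c$. In the last case its control has root $e$, $\go$, $\mi{it}$ or $\mi{run}$. No proper subterm of a pattern has a root of the first two kinds, and every proper subterm with root $c$ is passive. So there are no overlaps below the root.

\medskip\noindent\textbf{Two Rules at the Root.} The program for $\mi{st}$ and $\mi{ht}$ is non-overlapping. The clock and driver rules are distinguished by their roots, labels and controls, and by the fact that $\varnothing$ is not an instance of $L$. None of them has a control with root $e$.

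In the lefthand side of a transport rule, child $i$ has token $s(m)$, $0$ or $\sel$, and all other children have token $\rdy$. So an instance determines $i$. For fixed $i$, the five pairs of token and counter are
\[
(s(m),0),\quad(s(m),s(d)),\quad(0,d),\quad(\sel,1),\quad(\sel,s(s(d))).
\]
No two have a common instance. Hence distinct rules do not overlap.

\medskip\noindent\textbf{Two Swaps at the Root.} The two sides of (SW) have the same instances. On such an instance $t$, both directions give the same result, which we write $\widetilde t$. So these peaks are trivial.

\medskip\noindent\textbf{A Swap and a Rule at the Root.} Only transport rules are concerned. Let $t$ be a ground instance of the lefthand side of (T3). Since $\sel\succ0$, Lemma \ref{lem:decr} gives $\widetilde t\succ t$, so there is no peak at $t$.

The other rules come in pairs. A ground step $P\to P'$ is an instance of (T1), respectively (T2), exactly when $\widetilde{P'}\to\widetilde P$ is an instance of (T4), respectively (T5). So the remaining peaks are at $P$ or at $\widetilde{P'}$ for such a pair of steps. Let $m$ be the ground token of child $i$ in $P'$. The token of that child is then $s(m)$ in $P$, and $\sel$ in $\widetilde P$ and $\widetilde{P'}$.

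\medskip\noindent\textbf{Case} (1): $\sel\succ m$. Then $\sel\succ s(m)$, because $\sel>s$. By Lemma \ref{lem:decr}, $\widetilde P\succ P$ and $\widetilde{P'}\succ P'$. The only peak is $P'\leftarrow\widetilde{P'}\to\widetilde P$. It is joined by $\widetilde P\to P\to P'$.

\medskip\noindent\textbf{Case} (2): $m\succeq\sel$. Then $s(m)\succ\sel$. By Lemma \ref{lem:decr}, $P\succ\widetilde P$ and $P'\succeq\widetilde{P'}$. The only peak is $P'\leftarrow P\to\widetilde P$. Here $P'$ equals $\widetilde{P'}$ or rewrites to it, and $\widetilde{P'}\to\widetilde P$.

\medskip By totality, these cases are exhaustive. The critical pair lemma of Section \ref{sec:or} gives ground confluence. $\Box$
\end{proof}

\begin{lemma}\label{lem:transport}
For all ground instances in which $m$ is a numeral,
\[
\{p(\sel)\mid\mi{snd}_i(m,y)\}_i\;\to^*\;\{\go(m)\mid y\}_i .
\]
\end{lemma}

\begin{proof}
The first term is $\langle\sel,s(m)\mid0,y\rangle_i$. Since $\sel$ is above every numeral, (SW) rewrites it to $\langle s(m),\sel\mid0,y\rangle_i$. Now apply (T1) once, (T2) $m$ times, and (T3). $\Box$
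\end{proof}

For a clock $t\ne\varnothing$, let $t^m$ be $t$ with its control replaced by $\go(m)$.

\begin{lemma}\label{lem:clock}
For every clock $t\ne\varnothing$ and numeral $m$, there is a clock $t'$ with $t^m\to^*t'$ such that $u\preceq\val(t')$ for every $u\in T_k$ of height at most $m$ with $u\prec\val(t)$.
\end{lemma}

\begin{proof}
Fix $m$ and use structural induction on $t$.

\medskip\noindent\textbf{Case} (1): $t=t_1\sqcup t_2$. If $t_1=\varnothing$, then (C1) gives $t'=t_2$, which has the same value as $t$. Otherwise (C2), Lemma \ref{lem:transport} and the induction hypothesis give
\[
t^m\to^*t_1^m\sqcup t_2\to^*t_1'\sqcup t_2=t'.
\]
If $u\prec\val(t)$ has height at most $m$, then either $u\prec\val(t_2)$, or $u\prec\val(t_1)$ and so $u\preceq\val(t_1')$. In both cases $u\preceq\val(t')$.

\medskip\noindent\textbf{Case} (2): $t=[2;t_1,\dots,t_k\mid\bullet]$. For each $t_i\ne\varnothing$, the induction hypothesis provides $t_i'$. Define clocks by $z_0=\varnothing$ and
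\[
z_{j+1}=t_1\sqcup\dots\sqcup t_k\sqcup y_{j,1}\sqcup\dots\sqcup y_{j,k},
\]
where $y_{j,i}=\varnothing$ if $t_i=\varnothing$, and otherwise
\[
y_{j,i}=[2;t_1,\dots,t_{i-1},t_i',z_j,\dots,z_j\mid\bullet].
\]

We first show by induction on $j$ that $[2;\vec t\mid\mi{it}(j,0,m)]\to^*z_j$. For $j=0$ this is (C4). For $j+1$, apply (C5). It remains to reduce each $[2;\vec t\mid\mi{it}(j,i,m)]$ to $y_{j,i}$. If $t_i=\varnothing$, use (C6). Otherwise apply (C7), and reduce the copies of $Z$ to $z_j$. All children except the $i$th are now clocks, so they have control $\bullet$. Lemma \ref{lem:transport} therefore gives
\[
[2;t_1,\dots,t_{i-1},t_i^m,z_j,\dots,z_j\mid\bullet],
\]
and this reduces to $y_{j,i}$. With (C3), it follows that $t^m\to^*z_m$. Put $t'=z_m$.

We next show, by induction on $j\le m$, that every $u\prec\val(t)$ of height at most $j$ satisfies $u\preceq\val(z_j)$. The term $u=o$ is least in $T_k$, which also settles $j=0$. So let $u=\varphi(u_1,\dots,u_k)\prec\val(t)$ have height at most $j+1\le m$. By the definition of the LPO there are two possibilities.

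If $u\preceq\val(t_i)$ for some $i$, then $u\preceq\val(z_{j+1})$ at once. Otherwise there is an $i$ with $u_q=\val(t_q)$ for all $q<i$, and $u_i\prec\val(t_i)$. Then $t_i\ne\varnothing$, and $u_i\preceq\val(t_i')$ by the choice of $t_i'$. For $q>i$ we have $u_q\prec u\prec\val(t)$, and $u_q$ has height at most $j$. So $u_q\preceq\val(z_j)$. By closure under contexts, $u\preceq\val(y_{j,i})\preceq\val(z_{j+1})$, as desired. $\Box$
\end{proof}

We can now prove the three implications of Theorem \ref{thm:complete}.

\medskip\noindent$(1)\Rightarrow(2)$. The rules of $R_f$ decrease by Lemma \ref{lem:decr}, and $R_f\cup\{\mathrm{SW}\}$ is complete by Lemma \ref{lem:confl}. Numerals are irreducible. So it suffices to exhibit one derivation $F(n)\to^*f(n)$. We evaluate calls to $\mi{st}$ and $\mi{ht}$ as soon as they appear.

We claim that for each $j\le\ell(n)$ there is a clock $t_j$ with $h(n,j)\preceq\val(t_j)$ and
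\[
F(n)\to^*[0;t_j,\varnothing,\dots,\varnothing\mid\mi{run}(\mi{st}(n,j),n,j)].
\]
For $j=0$, use (D1) and $t_0=t_\tau$. Suppose the claim holds for some $j<\ell(n)$. Then $\mi{st}(n,j)=0$, and $h(n,j+1)\prec h(n,j)\preceq\val(t_j)$. In particular $t_j\ne\varnothing$. Put $m=\mi{ht}(n,j+1)$. Rule (D2) and Lemma \ref{lem:transport} lead to
\[
[0;t_j^m,\varnothing,\dots,\varnothing\mid\mi{run}(\mi{st}(n,j+1),n,j+1)].
\]
By Lemma \ref{lem:clock}, $t_j^m$ reduces to a clock $t_{j+1}$ with $h(n,j+1)\preceq\val(t_{j+1})$. This proves the claim. At $j=\ell(n)$ we have $\mi{st}(n,j)=1+f(n)$, and (D3) returns $f(n)$.

\medskip\noindent$(2)\Rightarrow(3)$. Regard the rules as equations.

\medskip\noindent$(3)\Rightarrow(1)$. In a ground ordered step from $l\sigma$ to $r\sigma$, the variables of $r$ that do not occur in $l$ may be sent to the least constant, since this cannot increase $r\sigma$. So reducibility of ground terms is primitive recursive, and so is some function that chooses a reduct of each reducible term and fixes normal forms. Let $h(n,j)$ be the result of applying this function $j$ times to $F(n)$. Let $g(n,j)=|h(n,j)|-1$. Then $h(n,\ell(n))$ is the normal form of $F(n)$, which is the numeral $f(n)$. Hence this descent scheme defines $f$. $\Box$

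\end{document}
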